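# Computer control of gene expression: An elementary proof of global setpoint tracking under positive PI feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat and Khammash proved that a PI controller with nonnegative output globally steers the mean protein level of a two-species gene expression model to any positive setpoint, provided that its gains satisfy two explicit inequalities. Their proof and its later refinement rest on an extension of the Popov criterion. The theorem is proved here, under a weaker condition on the gains, from a single energy identity. A second Lyapunov function shows that, for positive setpoints, global stability holds exactly when local stability does. Finally, for known translation and protein degradation rates, explicit PI gains are given that locally stabilize every admissible mean and variance setpoint.

**Keywords.** Gene expression; moment control; positive PI control; Lyapunov functions.

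## I. Introduction

Light-induced transcription allows a computer to regulate the protein content of a cell population. Integral action is the natural way to remove steady-state errors in such a loop. A transcription rate cannot be negative, however, so the controller output must be clipped at zero. The closed loop is then nonlinear, and its global stability needs a proof.

This problem was solved by Briat and Khammash, whose main theorem [1, Theorem 6] gives sufficient conditions on the PI gains. They later enlarged the gain region [2, Theorem 4 and Corollary 5]. The two proofs, which are the only ones we know for this model, follow the same route. The loop is written as a Lur'e system, and a Popov criterion for plants with a pole at the origin [3] is invoked. The frequency inequality is reduced to the positivity of a polynomial, and a multiplier is chosen. A second appeal to [3] then gives convergence.

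The proof given here needs none of these steps. The protein error obeys the equation of a damped oscillator, and multiplying that equation by the derivative of the PI signal produces a Lyapunov function. The verification consists of one differentiation and one $2\times2$ determinant. The only stability tool is the invariance principle, whose short proof is recalled.

The ingredients are classical. Functions of the form "quadratic plus integral of the nonlinearity" are due to Lur'e and Postnikov [4], and their link with the Popov criterion is explained in [5]. Ours corresponds to letting the Popov multiplier, taken large in [1], [2], tend to infinity. Functions of this type are used for saturated control in [6]. An explicit Lyapunov function was recently found in [7] for a different biological loop, a first-order plant under antithetic feedback.

Two complements follow, neither of which is needed for the main theorem. The first identifies the exact region of globally stabilizing gains by adapting a function of Barbashin [8]. The second is a constructive proof of the local mean and variance result [1, Lemma 14].

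*Outline:* Section II states the problem. The main theorem is proved in Sections III-A and III-B, and sharpened in Section III-C. Section IV treats the variance and Section V gives an example.

*Notations:* We write $\varphi(s):=\max\{0,s\}$. A function is positive definite if it vanishes at the origin and is positive elsewhere. GAS stands for globally asymptotically stable.

## II. Problem Statement

The mean mRNA and protein counts $x_1,x_2$ satisfy
$$\dot x_1=-\gamma_rx_1+u,\qquad \dot x_2=k_px_1-\gamma_px_2, \tag{1}$$
where $k_p>0$ is the translation rate and $\gamma_r,\gamma_p>0$ are the degradation rates. The transcription rate $u$ is set by the positive PI law
$$u=\varphi\big(k_1(\mu_*-x_2)+k_2I\big),\qquad \dot I=\mu_*-x_2. \tag{2}$$
For $\mu_*>0$ and $k_2\ne0$, the unique equilibrium is
$$x_1^*=\frac{\gamma_p\mu_*}{k_p},\quad x_2^*=\mu_*,\quad I^*=\frac{u^*}{k_2},\quad\text{where } u^*=\frac{\gamma_r\gamma_p\mu_*}{k_p}>0. \tag{3}$$

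The main theorem of [1] states that (3) is GAS when $k_2>0$ and $k_1>k_2/\gamma_p$. In [2, Corollary 5], the second condition is relaxed to $k_1>k_2/(\gamma_r+\gamma_p)$.

The assumption $\mu_*>0$ is also used in [1], in the form $u^*>0$. It cannot be dropped: when $\mu_*=0$ and $k_2>0$, every point $(0,0,I)$ with $I\le0$ is an equilibrium.

## III. Mean Control

### A. Preliminaries

Let $a:=\gamma_r+\gamma_p$ and $b:=\gamma_r\gamma_p$. Denote the deviations of the protein mean and of the PI signal by
$$y:=x_2-\mu_*,\qquad v:=-k_1y+k_2(I-I^*).$$
Since $k_pk_2\neq0$, the variables $(y,\dot y,v)$ are affine coordinates on $\mathbb R^3$ centered at (3). Eliminating $x_1$ from (1)–(2) gives
$$\ddot y+a\dot y+by=f(v),\qquad \dot v=-(k_1\dot y+k_2y), \tag{4}$$
where
$$f(v):=k_p\big[\varphi(u^*+v)-u^*\big]=k_p\max\{v,-u^*\}.$$
The function $f$ is nondecreasing and has the sign of $v$. Hence $F(v):=\int_0^vf(s)\,ds$ is positive definite and tends to infinity with $|v|$.

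We use the invariance principle of Barbashin, Krasovskii and LaSalle (see [9, Section 4.2]) in the following form.

**Lemma 1.** *Consider a locally Lipschitz autonomous system on $\mathbb R^n$ with an equilibrium at the origin. Let $V$ be continuous, positive definite and nonincreasing along solutions, and suppose that only the zero solution keeps $V$ constant. If all solutions are bounded in forward time, and in particular if $V$ is radially unbounded, then the origin is GAS.* △

*Proof:* A solution starting close enough to the origin cannot reach a given sphere around it, because $V$ has a positive minimum on that sphere. This proves stability. A bounded solution approaches its $\omega$-limit set, which is nonempty and invariant, and on which $V$ is constant. That set is therefore $\{0\}$. ∎

### B. Global stabilization and output tracking

The following statement contains both [1, Theorem 6] and its extension to the gain region of [2, Corollary 5].

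**Theorem 2.** *Let $k_p,\gamma_p,\gamma_r,\mu_*>0$. The equilibrium (3) of the closed loop (1)–(2) is GAS whenever*
$$k_2>0\quad\text{and}\quad k_1\ge\frac{k_2}{\gamma_r+\gamma_p}. \tag{5}$$
△

*Proof:* Let
$$V:=F(v)+\tfrac12\big[k_1\dot y^2+2k_2y\dot y+(k_1b+k_2a)y^2\big].$$
The quadratic form in brackets has leading coefficient $k_1>0$ and determinant $k_1^2b+k_2(k_1a-k_2)>0$. Thus $V$ is positive definite and radially unbounded. By (4),
$$
\begin{aligned}
\dot V&=(k_1\dot y+k_2y)\big(\ddot y-f(v)\big)+k_2\dot y^2+(k_1b+k_2a)y\dot y\\
&=-(k_1\dot y+k_2y)(a\dot y+by)+k_2\dot y^2+(k_1b+k_2a)y\dot y\\
&=-(k_1a-k_2)\,\dot y^2-k_2b\,y^2\;\le\;0.
\end{aligned}
$$
If $V$ is constant along a solution, then $y\equiv0$. By (4), $f(v)\equiv0$, and so $v\equiv0$. Lemma 1 applies. ∎

This completes the proof of the main theorem. The rest of the paper consists of complements.

### C. The exact region of global stability

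The proof above does not use the fact that all difference quotients of $f$ lie in $[0,k_p]$. Using it closes the gap between local and global stability.

**Theorem 3.** *Let $k_p,\gamma_p,\gamma_r,\mu_*>0$ and $k_2\neq0$. The equilibrium (3) is GAS if and only if it is locally asymptotically stable, that is, if and only if*
$$k_2>0\quad\text{and}\quad k_1>\frac{k_2}{\gamma_r+\gamma_p}-\frac{\gamma_r\gamma_p}{k_p}. \tag{6}$$
△

*Proof:* Near the origin, (4) is linear with characteristic polynomial $\lambda^3+a\lambda^2+(b+k_pk_1)\lambda+k_pk_2$. By the Routh–Hurwitz criterion, local asymptotic stability is equivalent to (6), as observed in [1].

Assume (6), and set $\alpha:=k_2/a>0$ and $\varepsilon:=\min\{b,\;b-(\alpha-k_1)k_p\}$. Then
$$b-(\alpha-k_1)s\ge\varepsilon>0\quad\text{for all } s\in[0,k_p]. \tag{7}$$
Let $z:=v+k_1y$ and $m:=\dot y+ay$, so that $\dot z=-k_2y$ and $\dot m=f(v)-by$. Define
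$$W:=\frac{m^2+by^2}{2}+\frac{F(z)}{\alpha}-J,\qquad J:=\int_0^yf(z-k_1\theta)\,d\theta.$$

*Positivity.* Since $F(z)=F(z-\alpha y)+\alpha\int_0^yf(z-\alpha\theta)\,d\theta$, we have
$$W=\frac{m^2}{2}+\frac{F(z-\alpha y)}{\alpha}+\int_0^y\big[b\theta+f(z-\alpha\theta)-f(z-k_1\theta)\big]d\theta.$$
For each $\theta$, the integrand equals $[b-(\alpha-k_1)s]\theta$ with some $s\in[0,k_p]$. By (7), the integral is at least $\varepsilon y^2/2$. As $(m,\,z-\alpha y,\,y)$ are linear coordinates, $W$ is positive definite and radially unbounded.

*Decrease.* Along a solution, $J$ and $W$ are locally Lipschitz in $t$. For almost every $t$ there is $s\in[0,k_p]$ such that
$$f(z)-f(v)=sk_1y,\qquad \dot J=f(v)\dot y-sk_2y^2. \tag{8}$$
Indeed, if $k_1\ne0$, choose $s$ to satisfy the first equality and differentiate $J=[F(z)-F(v)]/k_1$. If $k_1=0$, then $v=z$ and $J=yf(z)$, and $\frac{d}{dt}f(z)=s\dot z$ with $s\in[0,k_p]$ wherever this derivative exists. Using (8) and then (7),
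$$
\begin{aligned}
\dot W&=(\dot y+ay)f(v)-aby^2-ayf(z)-f(v)\dot y+sk_2y^2\\
&=-a\big[b-(\alpha-k_1)s\big]y^2\;\le\;-a\varepsilon y^2
\end{aligned}
$$
almost everywhere. Hence $W$ is nonincreasing, and it is constant only if $y\equiv0$. We conclude as in Theorem 2. ∎

For $k_1=0$, $W$ is Barbashin's function for third-order equations [8]. The integral $J$ adapts it to proportional action.

### D. Robustness and disturbance rejection

For $k_2>0$, the lower bound on $k_1$ in (6) increases with $k_p$ and decreases with $\gamma_r$ and $\gamma_p$. Given positive bounds $k_p^+,\gamma_r^-,\gamma_p^-$, the loop is therefore GAS for all $0<k_p\le k_p^+$, $\gamma_r\ge\gamma_r^-$, $\gamma_p\ge\gamma_p^-$ exactly when (6) holds at these bounds.

A constant disturbance $\delta_u<u^*$ added to $u$ in (1) only replaces $u^*$ by $u^*-\delta_u>0$. Both theorems thus remain valid, and the disturbance is rejected.

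### E. Concluding remarks

Other actuator nonlinearities are also considered in [1], [2]. Both proofs above apply unchanged to the saturation $\min\{\max\{0,\cdot\},\bar u\}$ when $0<u^*<\bar u$.

Theorem 2 even holds for any locally Lipschitz nonlinearity such that $vf(v)>0$ for $v\ne0$. Only the boundedness of $v$ needs checking, since $F$ may now be bounded. The quantity $\rho:=v+k_1y-(k_2/b)(\dot y+ay)$ satisfies $\dot\rho=-(k_2/b)f(v)$. As $V$ bounds $y$ and $\dot y$, we have $|\rho-v|\le M$ along a given solution, for some $M$. Then $|\rho|$ decreases whenever it exceeds $M$, so $\rho$ and $v$ are bounded.

Theorem 3 is in line with the validity of the Kalman conjecture in dimension three [10]. It could also be extracted from the implicit test in [2, Theorem 4]: when (6) holds and $k_2>ak_1$, that test is met by the multiplier $q=(a^2+k_pk_1)/(k_p(k_2-ak_1))$. What is added here is the explicit statement and its elementary proof. A related equivalence for PID control is proved in [11] for plants whose input derivative has a positive lower bound, an assumption that excludes clipping.

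## IV. Mean and Variance Control

### A. Problem formulation

As in [1], let the transcription rate $u_1$ and the mRNA degradation rate $u_2$ both be inputs, and write $\gamma:=\gamma_p$. With $x_3,x_4,x_5$ denoting the mRNA variance, the covariance and the protein variance, the model is
$$
\begin{aligned}
\dot x_1&=u_1-u_2x_1, & \dot x_2&=k_px_1-\gamma x_2,\\
\dot x_3&=u_1+u_2x_1-2u_2x_3, & \dot x_4&=k_px_3-(\gamma+u_2)x_4,\\
\dot x_5&=k_px_1+\gamma x_2+2k_px_4-2\gamma x_5.
\end{aligned} \tag{9}
$$
The integrators are $\dot I_1=e_1:=\mu_*-x_2$ and $\dot I_2=e_2:=\sigma_*^2-x_5$.

A reference is admissible when $0<\mu_*<\sigma_*^2<(1+k_p/\gamma)\mu_*$. The corresponding equilibrium has $x_1^*=x_3^*=\gamma\mu_*/k_p$ and $x_4^*=\gamma(\sigma_*^2-\mu_*)/k_p$, with inputs
$$u_2^*=g:=\frac{k_p\mu_*}{\sigma_*^2-\mu_*}-\gamma>0,\qquad u_1^*=gx_1^*>0.$$

### B. Local stabilization by a common controller

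Lemma 14 of [1] states that one PI law locally stabilizes all these equilibria. The perturbation argument given there supplies a common direction in gain space, but the permitted step along it may depend on the reference. Explicit gains remove this difficulty.

**Proposition 4.** *Let $k_p,\gamma>0$, $0<\kappa_1\le\gamma^2$ and $\kappa_2>0$, and set*
$$w_1:=\frac{e_1+\gamma I_1}{k_p},\qquad w_2:=\frac{\gamma}{2k_p^2}\big[e_2-e_1+2\gamma(I_2-I_1)\big].$$
*For every admissible reference, the PI law $u_1=\varphi(\kappa_1(w_1-w_2))$, $u_2=\varphi(-\kappa_2w_2)$ makes the closed-loop equilibrium of (9) locally exponentially stable.* △

*Proof:* The variables $w_1,w_2$ can replace $I_1,I_2$ as coordinates, and the clipping is inactive near the equilibrium. Let $\xi:=x_1-x_1^*$, $\eta:=\gamma(x_4-x_4^*)/k_p$ and $d:=x_3-x_1$. By (9),
$$\dot w_1=-\xi,\qquad \dot w_2=-\eta,\qquad \dot d=-2u_2d.$$
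With the variables ordered as $d$, $(\xi,\eta,w_1,w_2)$, $x_2$, $x_5$, the Jacobian is block triangular. Its scalar blocks are $-2g$, $-\gamma$ and $-2\gamma$. Writing $n:=g+\gamma$ and $\delta_i:=u_i-u_i^*$, the remaining block is
$$
\begin{aligned}
\dot\xi&=-g\xi+\delta_1-x_1^*\delta_2, & \dot\delta_1&=\kappa_1(\eta-\xi),\\
\dot\eta&=\gamma\xi-n\eta-(\gamma x_1^*/n)\delta_2, & \dot\delta_2&=\kappa_2\eta.
\end{aligned}
$$
With $h:=\kappa_2\gamma x_1^*/n>0$, its characteristic polynomial is
$$(\lambda^2+g\lambda+\kappa_1)(\lambda^2+n\lambda+h)+(nh-\gamma\kappa_1)\lambda.$$
The coefficients of $\lambda^3,\dots,\lambda^0$ are
$$c_3=g+n,\quad c_2=\kappa_1+h+gn,\quad c_1=c_3h+g\kappa_1,\quad c_0=\kappa_1h.$$
They are all positive, so the Routh–Hurwitz criterion reduces to the positivity of
$$c_1(c_3c_2-c_1)-c_3^2c_0=gn\kappa_1(\kappa_1+gc_3)+gc_3h(nc_3-\kappa_1).$$
This holds because $nc_3>\gamma^2\ge\kappa_1$. ∎

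## V. Example

The mean control simulation in [1] uses $\gamma_r=0.03$, $\gamma_p=0.0066$, $k_1=0.01$ and $k_2=0.0007$. After subtracting the basal levels and rescaling $x_1$, its normalized model is (1) with $k_p=0.9587\,\gamma_p$.

These gains satisfy neither the condition of [1], which requires $k_1>0.106$, nor (5), which requires $k_1>0.019$. The threshold in (6) is about $-0.012$. Theorem 3 therefore shows that the simulated controller is globally stabilizing for every reference above the basal level.

## VI. Conclusion

Global tracking of a positive mean setpoint under the gain conditions of [1] follows from one energy identity and the invariance principle. A second function extends the result to all locally stabilizing gains. The result on joint mean and variance control is local, and the global behavior of that bilinear loop is not addressed here.
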